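\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bz}{\mathbf{z}}
\DeclareMathOperator*{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\title{Expand the witness:\\ an elementary proof of the characterization\\ of computable PAC learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Delle Rose, Kozachinskiy, Rojas and Steifer (COLT 2023) showed that three properties of a hypothesis class coincide: finite effective VC dimension, computable PAC learnability, and inclusion in a class that has a proper computable learner with computably bounded sample complexity. We give a short proof of this theorem from the definitions alone. The original proof rests on the fundamental theorem of statistical learning. Ours writes the witness of VC dimension as a product that equals zero, expands the product, and bounds one variance. It gives polynomial sample complexity without the Sauer--Shelah lemma, symmetrization or any exponential tail inequality.
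\end{abstract}

\section{Introduction}

Which hypothesis classes can be learned from random examples? If any function from samples to hypotheses counts as a learner, they are the classes of finite VC dimension. This is the fundamental theorem of statistical learning \citep{vc71,behw89}. \citet{agarwal20} asked the same question for learners that are algorithms, a setting known as computable PAC (CPAC) learning.

\citet{sterkenburg22} found a necessary condition: some algorithm must be able to name, on every set of a certain fixed size, a labeling that the class misses. Such a rule is called a computable \emph{witness}. \citet{dkrs23} proved that the condition is also sufficient, and that it even allows one to enlarge the class to one that is computably learnable by a proper learner. Their construction is short, but to see that the resulting algorithm learns, one needs the Vapnik--Chervonenkis theorem on uniform convergence. Most of the complete proof lies there.

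\paragraph{Main results.}
We give a simpler proof of the theorem of Delle Rose et al., which quotes no result of learning theory. The main idea is that a witness implies uniform convergence directly. The statement that a hypothesis $h$ misses a labeling of $d$ points is a polynomial identity in the values of $h$. This identity expresses the $d$th power of the gap between the empirical and the true error of $h$ as a sum of fewer than $2^d$ terms. Each term has a variable at which $h$ is not evaluated. Summing over that variable gives a sampling error which is the same for all hypotheses. Hence there is no union bound to take, and no hypotheses to count.

\paragraph{Organization of the paper.}
Section~\ref{sec:prel} fixes notation. Section~\ref{sec:cpac} states the theorem and compares the known proof with the new one. The whole proof is in Sections~\ref{sec:main} and~\ref{sec:moment}.

\section{Preliminaries}\label{sec:prel}

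\subsection{Notation}
A \emph{hypothesis} is a function $h\colon\N\to\{0,1\}$, and a \emph{class} is any set of hypotheses, computable or not. Put $Z=\N\times\{0,1\}$. For $z=(x,y)\in Z$, let $\ell_h(z)$ be $1$ if $h(x)\ne y$ and $0$ otherwise. A \emph{sample} is a finite sequence $S=(s_1,\dots,s_m)$ of elements of $Z$. We write $D_S$ for the distribution of $s_t$ when the position $t$ is chosen uniformly.

\subsection{Classical PAC learning}
The errors of $h$ on a distribution $D$ over $Z$ and on a sample $S$ are
\[
L_D(h)=\sum_{z\in Z}D(z)\,\ell_h(z),\qquad L_S(h)=L_{D_S}(h).
\]
A \emph{learner} maps samples to hypotheses. It is \emph{proper} for $\cH$ if its values lie in $\cH$. It is an \emph{empirical risk minimizer} (ERM) for $\cH$ if, in addition, its value on every nonempty sample $S$ minimizes $L_S$ over $\cH$.

\begin{definition}
A learner $A$ \textbf{PAC learns} $\cH$ with \textbf{sample complexity} at most $(m_n)_{n\ge1}$ if
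\begin{equation}\label{eq:pac}
\Pr_{S\sim D^m}\Big[L_D(A(S))\le\inf_{h\in\cH}L_D(h)+1/n\Big]\ge1-1/n
\end{equation}
for all $n\ge1$, all $m\ge m_n$ and all distributions $D$ over $Z$.
\end{definition}

\section{Computable PAC learning: the known proof and our contribution}\label{sec:cpac}

A learner $A$ is \emph{computable} if a program for the total function $A(S)$ can be computed from $S$. The first definition below goes back to \citet{agarwal20} and \citet{sterkenburg22}, and the second to \citet{dkrs23}, whose terminology we use throughout.

\begin{definition}
A class is \textbf{CPAC learnable} if some computable learner PAC learns it. It is \textbf{properly SCPAC learnable} (S for ``strongly'') if this learner can be chosen proper for the class and with a computable bound $n\mapsto m_n$ on its sample complexity.
\end{definition}

\begin{definition}
Let $w$ assign a vector in $\{0,1\}^{k+1}$ to each tuple $x_1<\dots<x_{k+1}$ of natural numbers. A hypothesis $h$ \textbf{matches} $w$ on such a tuple if
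\[
(h(x_1),\dots,h(x_{k+1}))=w(x_1,\dots,x_{k+1}).
\]
We call $w$ a \textbf{$k$-witness} for $\cH$ if no member of $\cH$ matches $w$ on any tuple. The \textbf{effective VC dimension} of $\cH$ is the least $k$ for which $\cH$ has a computable $k$-witness, and is infinite if there is none.
\end{definition}

The known route from a computable witness to a learner has two stages. First, \citet{dkrs23} adjoin to $\cH$ a family of finitely supported ``good'' functions. They bound the VC dimension of the union by a case analysis, and then use the labeling excluded in that analysis to obtain a computable ERM. Second, they apply the criterion of \citet{sterkenburg22}, which invokes the fundamental theorem to conclude that this ERM learns. The standard proof of that theorem introduces a second sample, symmetrizes by random swaps, counts labelings with the Sauer--Shelah lemma, and combines the count with an exponential tail or moment bound; see \citet[Chapter~6]{ssbd14}. The multiclass extension by \citet{glu25} has the same two stages, while \citet{aht24} and \citet{kk26} use the characterization as a quoted result.

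\subsection{Statements of the results}

We prove the characterization in its original form.

\begin{theorem}[\citealp{dkrs23}]\label{thm:main}
The following are equivalent for any class $\cH\subseteq\{0,1\}^{\N}$:
\begin{itemize}
\item[(a)] $\cH$ has finite effective VC dimension;
\item[(b)] $\cH$ is CPAC learnable;
\item[(c)] some properly SCPAC learnable class $\widehat\cH$ contains $\cH$.
\end{itemize}
Moreover, the sample complexity in (c) can be taken polynomial.
\end{theorem}
\begin{proof}
See Section~\ref{sec:main}.
\end{proof}

Our main contribution is the direct proof of the next estimate, which replaces all the machinery of the second stage.

\begin{proposition}\label{prop:moment}
Let $d\ge1$, and let $\cG$ be a nonempty class with a $(d-1)$-witness. Then for every distribution $D$ over $Z$ and every $m\ge1$,
\[
\E_{S\sim D^m}\ \sup_{h\in\cG}\,|L_S(h)-L_D(h)|^d\le\frac{d\,4^d}{\sqrt m}.
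\]
\end{proposition}
\begin{proof}
See Section~\ref{sec:moment}.
\end{proof}

The vanishing product that starts its proof is familiar from the algebraic proof of the Sauer--Shelah lemma \citep{smolensky97}, where it serves to bound the dimension of a space of polynomials. Here it is integrated against a power of the signed measure $D_S-D$, a use for which we know no earlier source. Proofs of uniform convergence without symmetrization do exist. \citet{catoni04} works with a shadow sample, and \citet{an10} prove almost sure convergence for all stationary ergodic processes, a statement that gives no sample bound.

The other two ingredients are adapted from earlier work. Appending a $1$ to the witness and truncating hypotheses are ideas of \citet{dkrs23}. They verify that their class avoids the extended witness. We make this the definition of the class, which removes the good functions, the union and the case analysis from the first stage. The implication $(b)\Rightarrow(a)$ is due to \citet{sterkenburg22}, who used the computable no-free-lunch theorem of \citet{agarwal20}. We include the underlying averaging argument, phrased with expected errors as in \citet{glu25}.

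\begin{remark}
The degree of the polynomial that we obtain depends on the effective VC dimension, so the bound is weaker than the classical one. This does not affect Theorem~\ref{thm:main}. Nor is the learner any worse: it is an ERM for a class of finite VC dimension, so the classical bound $O(n^2\log n)$ quoted by \citet{dkrs23} applies to it too.
\end{remark}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

\begin{proof}
$(a)\Rightarrow(c)$. Given a computable $k$-witness $w$ for $\cH$, put $d=k+2$ and
\[
u(x_1,\dots,x_d)=\big(w(x_1,\dots,x_{d-1}),\,1\big)\qquad\text{for }x_1<\dots<x_d.
\]
Let $\widehat\cH$ consist of all hypotheses that match $u$ on no tuple. This class contains $\cH$ and the zero function, and $u$ is a $(d-1)$-witness for it.

The last bit of $u$ is $1$, so a hypothesis that vanishes above $M$ can match $u$ only on tuples inside $\{0,\dots,M\}$. It follows that we can compute, given $M$, the finite list of members of $\widehat\cH$ that vanish above $M$. It also follows that a member of $\widehat\cH$ stays in $\widehat\cH$ when its values above $M$ are set to $0$. Now let $M$ be the largest point occurring in $S$, and let $A(S)$ be the first hypothesis on the list with the least error on $S$. (On the empty sample, output the zero function.) Values above $M$ do not affect $L_S$, so $A$ is a computable ERM for $\widehat\cH$.

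By Proposition~\ref{prop:moment} and Markov's inequality,
\[
\Pr_{S\sim D^m}\Big[\sup_{h\in\widehat\cH}|L_S(h)-L_D(h)|>\frac1{2n}\Big]\le\frac{d\,(8n)^d}{\sqrt m},
\]
which is at most $1/n$ for $m\ge m_n:=d^2n^2(8n)^{2d}$. Outside this event, every $h\in\widehat\cH$ satisfies
\[
L_D(A(S))\le L_S(A(S))+\frac1{2n}\le L_S(h)+\frac1{2n}\le L_D(h)+\frac1n.
\]
Thus $A$ PAC learns $\widehat\cH$, with the computable polynomial bound $m_n$.

\medskip
$(c)\Rightarrow(b)$. Passing from $\widehat\cH$ to a subclass cannot decrease the infimum in \eqref{eq:pac}, so the same learner works for $\cH$.

\medskip
$(b)\Rightarrow(a)$. Let $A$ be a computable learner for $\cH$, and fix one $m\ge1$ such that \eqref{eq:pac} holds with $n=9$ for all $D$. For a set $X\subseteq\N$ of size $2m$ and a labeling $f\colon X\to\{0,1\}$, let $D_f$ be uniform on the graph of $f$, and put
\[
e(f)=\E_{S\sim D_f^m}L_{D_f}(A(S)).
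\]
This is a finite average of rational numbers, and we can compute it exactly from $X$ and $f$. If $f$ is the restriction of a member of $\cH$, then \eqref{eq:pac} gives $e(f)\le1/9+1/9<1/4$.

On the other hand, the mean of $e(f)$ over a uniformly random $f$ is at least $1/4$. Indeed, a uniform test point of $X$ lies outside the sample with probability at least $1/2$, and in that case its label is a fair bit independent of the prediction. So we can output the lexicographically first $f$ with $e(f)\ge1/4$. This rule is a computable $(2m-1)$-witness for $\cH$.
\end{proof}

\section{Proof of Proposition~\ref{prop:moment}}\label{sec:moment}

\begin{proof}
For each $\bz=(z_1,\dots,z_d)\in Z^d$, where $z_i=(x_i,y_i)$, fix a vector $p\in\{0,1\}^d$ that differs from $(h(x_1),\dots,h(x_d))$ for all $h\in\cG$. If the $x_i$ are distinct, the witness supplies $p$ after sorting them. If $x_i=x_j$ for some $i\ne j$, take any $p$ with $p_i\ne p_j$. Let $v_i(\bz)$ be $1$ if $p_i=y_i$ and $0$ otherwise. Then $h(x_i)\ne p_i$ implies $\ell_h(z_i)=v_i(\bz)$, and therefore
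\begin{equation}\label{eq:zero}
\prod_{i=1}^d\big(\ell_h(z_i)-v_i(\bz)\big)=0\qquad\text{for all }h\in\cG\text{ and }\bz\in Z^d.
\end{equation}
The functions $v_J=\prod_{i\in J}v_i$, for $J\subseteq\{1,\dots,d\}$, take values in $\{0,1\}$ and depend on neither $h$ nor $S$.

Put $\mu=D_S-D$, so that $L_S(h)-L_D(h)=\sum_z\mu(z)\ell_h(z)$. Expand \eqref{eq:zero}, multiply by $\mu(z_1)\cdots\mu(z_d)$ and sum over $\bz$. All sums converge absolutely because $\sum_z|\mu(z)|\le2$, and we get
\begin{equation}\label{eq:expand}
\big(L_S(h)-L_D(h)\big)^d=\sum_{J\ne\emptyset}(-1)^{|J|+1}\sum_{\bz\in Z^d}v_J(\bz)\prod_{i\notin J}\ell_h(z_i)\prod_{i=1}^d\mu(z_i).
\end{equation}
Consider the term indexed by $J$, and let $j=\min J$. In this term $\ell_h$ is not evaluated at $z_j$, so we sum over $z_j$ first. For the other variables we use $0\le\ell_h\le1$ and $|\mu|\le2Q$, where $Q$ is the probability distribution $(D_S+D)/2$. The term then has absolute value at most $2^{d-1}T_J(S)$, where
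\[
T_J(S)=\E_{(z_i)_{i\ne j}\sim Q^{d-1}}\ \Big|\sum_{z_j\in Z}\mu(z_j)\,v_J(\bz)\Big|.
\]
\emph{This bound does not involve $h$.} Since \eqref{eq:expand} has fewer than $2^d$ terms, it remains to show that $\E_S T_J(S)\le d/\sqrt m$.

To draw each $z_i$ with $i\ne j$ from $Q$, toss a fair coin. According to the result, either copy the entry of $S$ at a uniformly random position or make a fresh draw from $D$. Condition on the coins, the chosen positions and the values of these $z_i$. This fixes the function $g\colon z_j\mapsto v_J(\bz)$ and at most $d-1$ entries of $S$. The other entries remain independent with distribution $D$. The sum inside the absolute value equals
\[
\frac1m\sum_{t=1}^m\Big(g(s_t)-\E_{z\sim D}g(z)\Big).
\]
The fixed entries contribute at most $(d-1)/m$ in absolute value. The contribution of the others has mean $0$ and variance at most $1/m$, so its expected absolute value is at most $1/\sqrt m$. Averaging over the conditioning gives
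\[
\E_{S\sim D^m}T_J(S)\le\frac{d-1}m+\frac1{\sqrt m}\le\frac d{\sqrt m}.\qedhere
\]
\end{proof}

\end{document}
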